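\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\op}{{\rm op}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tX}{\tilde X}

\begin{document}

\title{Free Entropy of Noisy Dictionary Learning at Extensive Rank:
An Exact Reduction to a Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian optimal learning of a Gaussian dictionary
$D\in\mathbb{R}^{M\times N}$ from $Y=N^{-1/2}DX+\sqrt\Delta Z$. The entries of
$X\in\mathbb{R}^{N\times P}$ are i.i.d.\ with any law of mean zero and unit
variance, $Z$ is Gaussian noise, $\Delta>0$ is fixed, and $M,N,P$ diverge
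proportionally. We prove that the free entropy density equals
$\max_{0\le q\le1}\{\psi_N(q)-c(q)\}+o(1)$. The function $c$ comes from a scalar
channel. The function $\psi_N$ is the free entropy of a Gaussian reference model
and does not depend on the law of $X$. We neither evaluate $\psi_N$ in closed
form nor prove that it converges, but it always converges along subsequences.
Along these, the optimal error on the dictionary equals that of the reference
model for almost every strength of side information. For Bernoulli--Gaussian
coefficients of any density in $(0,1)$ and $\alpha=M/N<1$, we obtain along the
same subsequences a sharp sample complexity $P_{\rm c}=\gamma_{\rm c}N$, at which
the best overlap with the dictionary jumps from zero to a positive value. For
small $\alpha$, its location contradicts the replica symmetric prediction.
\end{abstract}

\section{Introduction}

Sparse signal processing needs a family of atoms in which the signals of
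interest have short expansions. Dictionary learning (DL) infers such a family
from examples \cite{OF}. A basic problem is to determine how well this can be done
with a given number of examples when computation is unrestricted.

Sakata and Kabashima \cite{SK} posed this problem for a random $M\times N$
dictionary and $P$ samples whose coefficients have density $\rho$, with
$\alpha=M/N$ and $\gamma=P/N$ fixed. They evaluated the free entropy by the
replica method. Without noise, their formula predicts perfect learning for
$\alpha>\rho$ and $\gamma>\alpha/(\alpha-\rho)$. It also predicts that the
\emph{failure solution}, in which nothing is learned, becomes unstable at
$\gamma_{\rm F}=1/\alpha$. Related calculations, which include noise and side
information, appear in \cite{KMZ,KKMSZ}.

Maillard et al.\ \cite{MKMZ} later argued that these calculations omit terms of
leading order. Spectral methods handle rotationally invariant priors
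\cite{MKMZ,BM,Troiani}, but for such priors the individual atoms cannot be
identified. For the symmetric version of the problem with a general prior,
Barbier et al.\ \cite{BCKO} gave numerical and heuristic evidence of a
discontinuous transition between a denoising phase and a factorization phase.
Rigorous formulas for general priors are available when the rank grows slowly
\cite{BKR} or when the dictionary is known \cite{RP,BMDK}. Results on independent
component analysis bound the order of the sample size \cite{AGJ,AY}. To our
knowledge, no exact replacement for the formula of \cite{SK} has been published.

In this study, we determine exactly how the free entropy depends on the prior of
the coefficients. The result holds for a Gaussian dictionary, all
$\alpha,\gamma>0$, every fixed positive noise variance, and every centered prior
of finite variance (Theorem~\ref{main}). A non-Gaussian prior acts like a Gaussian
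prior together with a noisy copy of the coefficients, and a one-dimensional
maximization selects the quality of that copy. The formula contains one Gaussian
matrix integral, common to all priors, which we bound but do not evaluate. Along
subsequences on which this integral converges, we deduce the optimal errors
(Theorem~\ref{errors}) and, for the Bernoulli--Gaussian prior with $\alpha<1$, a
sharp discontinuous learning transition (Theorem~\ref{transition}).

The formula has the structure of the expectation consistent approximation
\cite{OW}. The proof shows that a new sample sees the previous ones as a linear
channel, whose matrix is nearly a Lipschitz function of Gaussian variables. We
then solve all such channels that have exchangeable columns. For orthogonally
invariant matrices, the answer was predicted in \cite{TUK,TCVS} and proved under
restrictions in \cite{BMMK,LFSW}. The first step is a conditional central limit
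theorem in the spirit of \cite{RP,Reeves}. The use of Hamilton--Jacobi equations,
and of regularity at contact points, follows Mourrat \cite{Mou1,Mou2}.

\section{Problem setup}

Fix $\alpha,\gamma,\Delta>0$ and $\eta\ge0$. Let $M=\lfloor\alpha N\rfloor$,
$P=\lfloor\gamma N\rfloor$ and $N\to\infty$. The learner observes
\begin{equation}
Y=AX+\sqrt\Delta\,Z,\qquad F=\sqrt\eta\,D+W,\qquad\text{where }A=D/\sqrt N.
\label{model}
\end{equation}
The matrices $D,X,Z,W$ are independent, and $D,Z,W$ have i.i.d.\ standard
Gaussian entries. The entries of $X$ are i.i.d.\ with a law $P_X$ of mean $0$ and
variance $1$. The case $\eta=0$ is DL proper, and $\eta>0$ is blind calibration
\cite{KMZ}. The main example is the Bernoulli--Gaussian prior
\begin{equation}
P_X=(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho).\label{BG}
\end{equation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $h$ for differential
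entropy, and $\mmse(\xi|o)=\E\|\xi-\E[\xi|o]\|^2$. A scalar added to a matrix
stands for a multiple of the identity. Constants $C$ do not depend on $N$. We use
the following known facts.

\begin{itemize}
\item[(F1)] \cite{PP,GWSV} Let $x$ be a random vector with finite moments, $z$ an
independent standard Gaussian vector, and $I(Q)=I(x;Q^{1/2}x+z)$ for
$Q\succeq0$. Let $\Gamma$ be the posterior covariance of $x$ and
$\bar\Gamma=\E\Gamma$. The derivatives in a symmetric direction $H$ are
\[
dI[H]=\tfrac12\tr\bar\Gamma H,\qquad d\bar\Gamma[H]=-\E[\Gamma H\Gamma].
\]
Thus $I$ is concave and $\bar\Gamma$ is nonincreasing. For scalar $Q$, the first
identity and concavity need only second moments.

\item[(F2)] \cite{PW} If $y$ and $y'$ are each the sum of a random vector and an
independent standard Gaussian vector, then
$|h(y)-h(y')|\le C(\E\|y\|^2+\E\|y'\|^2)^{1/2}W_2(y,y')$. Here $C$ is universal
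and $W_2$ is the Wasserstein distance.

\item[(F3)] \cite{Ledoux} A standard Gaussian vector $g$ satisfies the
Poincar\'e inequality $\E\|f(g)-\E f(g)\|^2\le\E\|\nabla f(g)\|^2$ and
Talagrand's inequality $W_2^2(y,g)\le2\,{\rm KL}(y\|g)$.
\end{itemize}

\section{Bayesian optimal learning}

The free entropy density is the normalized average log-likelihood
\[
\phi_N=-\frac{h(Y,F)}{NP}.
\]
The \emph{reference model} with parameter $q\in[0,1]$ is (\ref{model}) with
$X=\sqrt q\,\tX+\sqrt{1-q}\,\Xi$. Here $\tX$ and $\Xi$ are independent standard
Gaussian matrices, and $\tX$ is given to the learner. Its free entropy density is
\[
\psi_N(q)=-\frac{h(Y,F\,|\,\tX)}{NP}.
\]
The prior enters only through the scalar mutual information
$\iota(r)=I(x;\sqrt r\,x+z)$, where $x\sim P_X$, and its transform
\begin{equation}
c(q)=\sup_{r\ge0}\Big\{\iota(r)-\tfrac12\ln\big(1+(1-q)r\big)\Big\}\in[0,\infty].
\label{cost}
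\end{equation}

\begin{theorem}\label{main}
For all $\alpha,\gamma,\Delta>0$, $\eta\ge0$, and every prior of mean $0$ and
variance $1$,
\begin{equation}
\phi_N=\max_{0\le q\le1}\{\psi_N(q)-c(q)\}+o(1).\label{formula}
\end{equation}
\end{theorem}

The proof is given in Section~\ref{analysis}. By (F2), normalizing the columns of
$D$ to length $\sqrt M$, as in \cite{SK}, changes $\phi_N$ by $o(1)$.

By (F2), the $\psi_N$ are locally bounded and equicontinuous in
$(q,\Delta,\eta)$. Moreover, one sample changes the entropy by $O(N)$. For given
$\alpha$, every sequence of sizes therefore has a subsequence on which $\psi_N$
converges, locally uniformly in $(q,\gamma,\Delta,\eta)$, to a continuous
function $\psi$. We call such a subsequence \emph{admissible}. It does not depend
on the prior, and on it $\phi_N\to\phi=\max_q(\psi-c)$.

\begin{theorem}\label{errors}
Take an admissible subsequence, and let $q^*$ maximize $\psi-c$. If $\eta>0$ and
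$\phi$ is differentiable in $\eta$, then the minimum mean squared error per entry
of $D$ has the same limit, $-(2\gamma/\alpha)\partial_\eta\phi$, in
(\ref{model}) and in the reference model with $q=q^*$. If $\eta\ge0$ and $\phi$ is
differentiable in $\Delta$, the two errors per entry of $AX$ also have a common
limit. Each condition excludes at most countably many values of its parameter.
\end{theorem}

\noindent{\bf Proof:}
By (F1), $\phi_N$ and $\psi_N(q^*)$ are convex in $\eta$, and their derivatives
are $-M/(2P)$ times the errors per entry. The convex function
$\eta\mapsto\psi(q^*)-c(q^*)$ lies below $\phi$ and touches it at the given
point. It is therefore differentiable there, with the same derivative.
Derivatives of convex functions converge wherever the limit is differentiable.
For $AX$, add $\frac\alpha2\ln\Delta$ to both limits and use the variable
$1/\Delta$. \hfill$\Box$

\section{Analysis}\label{analysis}

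\subsection{Reductions and hybrid models}

Let $K=2+\sqrt\alpha$ and fix a finite $R\ge2K^2/\Delta$. Define $c_R$ by
restricting (\ref{cost}) to $r\le R$. It suffices to prove (\ref{formula}) with
$c_R$ for every such $R$. Indeed, the continuous functions $\psi-c_R$ decrease to
$\psi-c$ on $[0,1]$, so their maxima converge.

By (F2), both sides of this version of (\ref{formula}) are continuous in $\eta$
and in $P_X$ (for $W_2$), uniformly in $N$. We may thus assume that $\eta>0$ and
that $P_X$ is the law of
\begin{equation}
x=f_0(g)+\bar\lambda^{-1/2}g',\label{smooth}
\end{equation}
where $g,g'$ are independent standard Gaussians, $f_0$ is Lipschitz and
$1\le\bar\lambda<\infty$. Gaussian integration by parts then gives a bounded
Stein kernel, that is, a bounded $\tau$ with $\E[x f(x)]=\E[\tau(x)f'(x)]$ and
$\E\tau(x)=1$. We also replace $A$ by its projection onto the convex set
$\{\|A\|_\op\le K\}$, which changes the free entropies by $o(1)$. Put
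\[
b(\lambda)=\max_{0\le r\le R}\{\iota(r)-\tfrac12\ln(\lambda+r)\}
=c_R(1-1/\lambda)-\tfrac12\ln\lambda\qquad(\lambda\ge1).
\]

In a \emph{hybrid model}, each column $x_l$ of $X$ has a type. A column of type
$*$ has entries of law $P_X$. A column of type $\lambda_l\in[1,\lambda_0]$ is
standard Gaussian, where $\lambda_0\ge\bar\lambda$ is any fixed number. For a
small fixed $\kappa>0$ and $s\in[1/2,2]$, one observes $o=\sqrt s\,\xi+z$, where
\[
\xi=\Big(\Delta^{-1/2}AX,\ \sqrt{\eta N}A,\ \sqrt{\kappa N}AA^T,\
\big(\sqrt{\lambda_l-1}\,x_l\big)_{l\text{ not of type }*}\Big).
\]
Let $\cI=I(\xi;o)$. It is concave in $s$ with $0\le\partial_s\cI\le CN^2$, and
deleting a column changes it by $O(N)$. Let $h_0=h(\sqrt\Delta Z,W)$. At $s=1$,
\begin{equation}
\frac{\cI+h_0}{NP}=O(\kappa)+
\begin{cases}
-\phi_N&\text{if all types are }*,\\
-\psi_N(1-1/\lambda)+\frac12\ln\lambda&\text{if all types are }\lambda.
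\end{cases}\label{ends}
\end{equation}
We shall pass between these two cases one column at a time.

\subsection{Stability of the posterior mean}

Consider any sequence of channels $o=\sqrt s\,\xi+z$ with $s\in[1/2,2]$ and
$\E\|\xi\|^2\le Cn$, where $n\to\infty$. Let $m=\E[\xi|o]$. Write $e(s')$ for the
value of $\mmse(\xi|o)$ when $s$ is replaced by $s'$, and put
\[
\omega(\delta)=\limsup_n n^{-1}\{e(s-\delta)-e(s+\delta)\}.
\]
We call the sequence \emph{regular} if $\omega(\delta)\to0$ as $\delta\to0$.

\begin{lemma}\label{stable}
The following hold for a regular sequence.

(a) If an additional observation $u$ satisfies $I(\xi;u|o)\le\epsilon n$, then
for all small $\delta>0$,
\[
\E\|\E[\xi|o,u]-m\|^2\le(\omega(\delta)+2\epsilon/\delta+o(1))\,n.
\]

(b) Suppose that $(\xi,o)$ is a function of a standard Gaussian vector $g$ and is
$C$-Lipschitz on a set $\Omega$ of probability $1-o(1)$. For each $\zeta>0$ there
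is an $L$ such that, for all large $n$, some $L$-Lipschitz map $f$ satisfies
$\Pr(\|m-f(g)\|>\zeta\sqrt n)\le\zeta$.
\end{lemma}

\noindent{\bf Proof:}
(a) Let $o^+=\sqrt\delta\,\xi+z^+$, with fresh noise. By (F1),
\begin{equation}
\tfrac\delta2\mmse(\xi|o,o^+)\le I(\xi;o^+|o)
\le I(\xi;u|o)+\tfrac\delta2\mmse(\xi|o,u).\label{hint}
\end{equation}
The quantity to be bounded equals $\mmse(\xi|o)-\mmse(\xi|o,u)$.

(b) First let $(\xi',o',m')$ be a copy of $(\xi,o,m)$, coupled in any way such
that $\|\xi-\xi'\|+\|o-o'\|\le C\epsilon\sqrt n$. With fresh noise $z'$, put
\[
u=o'+\sqrt\delta z',\qquad m^-=\E[\xi'|u],\qquad m^+=\E[\xi|o,u].
\]
The signal-to-noise ratio of $\xi'\mapsto u$ is at least $s-2\delta$. Also
$I(\xi;u|o)\le\E\|o'-o\|^2/(2\delta)$. Up to $o(n)$, we therefore have
\begin{gather*}
\E\|m^--m'\|^2\le\omega(2\delta)n,\qquad
\E\|\xi-m^-\|^2\le e(s)+(\omega(2\delta)+C\epsilon)n,\\
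\E\|m^+-m\|^2\le(\omega(\delta)+C\epsilon^2/\delta^2)n.
\end{gather*}
Orthogonality gives
$\E\|m^--m^+\|^2=\E\|\xi-m^-\|^2-e(s)+\E\|m^+-m\|^2$. Taking
$\delta=\sqrt\epsilon$, we obtain
\begin{equation}
\E\|m-m'\|^2\le C\{\omega(2\sqrt\epsilon)+\epsilon+o(1)\}\,n.\label{coupling}
\end{equation}

Call $g,g'\in\Omega$ a bad pair if $\|g-g'\|<\epsilon\sqrt n$ and
$\|m(g)-m(g')\|>\zeta\sqrt n/3$. Since $m$ is continuous on $\Omega$, the bad
pairs form a countable union of products of two disjoint relatively open sets.
Go through these products in order. From what remains of the two factors, remove
subsets of equal probability so that one factor is exhausted. No bad pair
survives. Couple the two subsets removed at each step with each other, and use the
identity coupling elsewhere. By (\ref{coupling}), the total probability removed
is below $\zeta/3$ when $\epsilon$ is small and $n$ is large.

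Also remove the points with $\|m\|>T\sqrt n$, where $T\ge1$ is a constant chosen
to make their probability at most $\zeta/3$. In the remaining set, take a maximal
subset with separation $\epsilon\zeta\sqrt n/(3T)$. On this subset, $m$ is
$(2T/\epsilon)$-Lipschitz. Kirszbraun's theorem extends it to a map $f$ with the
same constant. On the whole remaining set,
$\|m-f\|\le\zeta\sqrt n/3+2\zeta\sqrt n/3$. \hfill$\Box$

\subsection{A new sample sees a linear channel}

For a hybrid model, put $\beta=s/\Delta$ and
\[
\bar A=\E[A|o],\quad B=A-\bar A,\quad S=\E[BB^T|o],\quad
\Sigma=1+\beta S,\quad Q=\beta\bar A^T\Sigma^{-1}\bar A .
\]
Then $0\preceq Q\preceq R$. From now on, $I(Q)$ refers to a vector of $N$
independent entries of law (\ref{smooth}).

\begin{lemma}\label{sample}
Along a regular sequence of hybrid models (with $n=N^2$), appending a column of
type $*$ or $\lambda$ increases $\cI$ by, respectively,
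\begin{align*}
d_*&=\tfrac12\E\ln\det\Sigma+\E I(Q)+o(N),\\
d_\lambda&=\tfrac12\E\ln\det\Sigma+\tfrac12\E\ln\det(1+s(\lambda-1)+Q)+o(N).
\end{align*}
\end{lemma}

\noindent{\bf Proof:}
Let $x$ be the new column and $y=\sqrt\beta Ax+z$. We shall show that
\begin{equation}
I(A;y|x,o)\ge\tfrac12\E\ln\det\Sigma-o(N).\label{clt}
\end{equation}
Given $o$, the vector $y-\sqrt\beta\bar Ax$ has second moment $\Sigma$. Hence
(\ref{clt}) says that the law of $y$ given $(x,o)$ has average relative entropy
$o(N)$ with respect to that of $y^0=\sqrt\beta\bar Ax+\Sigma^{1/2}z$. By (F3),
they can be coupled given $(x,o)$ with $\E\|y-y^0\|^2=o(N)$. The increase of
$\cI$ is the entropy of the new observations given $o$, less that of their
noise. By (F2), we may compute it with $y^0$ in place of $y$. This gives both
formulas.

To prove (\ref{clt}), fix a small $\delta>0$ and an integer $k$. Take
independent copies $x^1,\dots,x^k$ of $x$. For $t\in[0,\beta]$ and
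$u\in[0,\delta]$, let $\cO$ consist of $o$, these vectors, and
\[
y^i=\sqrt t\,Bx^i+z^i\quad(i\le k),\qquad \sqrt{uN}A+Z'.
\]
Write $(x,z)=(x^1,z^1)$, $w=Bx$ and $\Gamma=\Cov(w|\cO)$. A hat will denote
conditional expectation given $\cO$. Subadditivity of entropy and (F1) give, for
every $u$,
\begin{equation}
I(A;y|x,o)\ge\tfrac12\int_0^\beta\E\tr\Gamma\,dt.\label{batch}
\end{equation}
Let $\bar\E$ include an average over uniform $t$ and $u$. Let $B_j$ be the $j$-th
column of $B$ and $\Gamma_j=\Cov(B_j|\cO)$. Integrating the second identity of
(F1) in $t$, and then in $u$, gives
\begin{equation}
\bar\E\|\Gamma\|^2\le CN,\qquad
\bar\E\Big[\sum_j\|\Gamma_j\|^2\,\Big|\,x^1,\dots,x^k\Big]\le C/\delta.
\label{hs}
\end{equation}
Moreover, $I(\xi;\cO|o)\le C(\delta N^2+kN)$. Since $\xi$ contains $A$ and
$AA^T$, Lemma~\ref{stable}(a) yields, for large $N$,
\begin{equation}
\bar\E\|\hat B\|^2+\bar\E\|\widehat{BB^T}-S\|^2\le\zeta N,\label{small}
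\end{equation}
where $\zeta=\zeta(\delta)$ does not depend on $k$ and tends to $0$ with $\delta$.

Differentiating Bayes' formula in $x_j$, with $A$ and all noises held fixed,
gives
\[
\partial_j\hat w=\hat B_j+\sqrt t\,\E[(w-\hat w)z^TB_j|\cO]+t\Gamma B_j .
\]
Let $H=(1+tS)^{-1}$ and $T={\rm diag}(\tau(x_j))$, with $T=1$ for a Gaussian
column. We have $\E[w^TH\hat w]=\E\tr H(S-\Gamma)$. Integrating the left side by
parts in $x$, we find
\begin{equation}
\E\tr H(S-\Gamma)=\E\tr H\hat BT\hat B^T
+\sqrt t\,\E\big[z^TBT\hat B^TH(w-\hat w)\big]
+t\,\E\tr H\Gamma\,\widehat{BTB^T}.\label{ibp}
\end{equation}
After averaging in $t$ and $u$, the first term on the right is $O(\zeta N)$. By
the Cauchy--Schwarz inequality, the second has absolute value at most
\[
C\sqrt N\,\big(\bar\E\tr\hat B^TH\Gamma H\hat B\big)^{1/2}
\le C\sqrt N\,\big(\bar\E\,\|\Gamma\|\|\hat B\|\big)^{1/2}\le C\zeta^{1/4}N .
\]
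For the third, write
\[
\widehat{BTB^T}=\widehat{BB^T}+\hat B(T-1)\hat B^T+\sum_j(\tau(x_j)-1)\Gamma_j .
\]
The $N\times k$ matrix $(\tau(x^i_j)-1)$ has independent, bounded, centered
entries, so its squared operator norm has mean $O(N)$ for $N\ge k$. The $k$
samples are exchangeable, and hence (\ref{hs}) gives
\[
\bar\E\Big\|\sum_j(\tau(x_j)-1)\Gamma_j\Big\|^2
=\frac1k\,\bar\E\sum_{i=1}^k\Big\|\sum_j(\tau(x^i_j)-1)\Gamma_j\Big\|^2
\le\frac{CN}{k\delta}.
\]
Together with (\ref{small}), this lets us replace $\widehat{BTB^T}$ by $S$ in
(\ref{ibp}). Since $H+tSH=1$, we conclude that
\[
\bar\E\tr\Gamma=\bar\E\tr S(1+tS)^{-1}
+O\big((\zeta^{1/4}+(k\delta)^{-1/2})N\big).
\]
Insert this in (\ref{batch}), and let $N\to\infty$, $k\to\infty$ and
$\delta\to0$ in that order. This proves (\ref{clt}). \hfill$\Box$

\subsection{Linear channels with a Lipschitz matrix}

\begin{lemma}\label{linear}
Let the $N\times N$ matrix $Q$ be an $L/\sqrt N$-Lipschitz function of a standard
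Gaussian vector, with $L$ fixed. Suppose that $0\preceq Q\preceq R$ and that the
law of $Q$ is invariant under conjugation by permutation matrices. Then
\[
\E I(Q)=\min_{1\le\lambda\le\lambda_0}
\big\{\tfrac12\E\ln\det(\lambda+Q)+Nb(\lambda)\big\}+o(N).
\]
\end{lemma}

\noindent{\bf Proof:}
For $t\in[0,1]$ and $r\ge0$, the functions $U_N(t,r)=N^{-1}\E I(tQ+r)$ are
concave and uniformly Lipschitz. After passing to a subsequence, they converge to
a function $U$ with $U(0,r)=\iota(r)$, and the mean spectral measure of $Q$
converges to a law $\mu$. Put
\[
J_\lambda(t,r)=\tfrac12\int\ln(\lambda+r+t\sigma)\,\mu(d\sigma).
\]

\emph{Step 1: fluctuations of the posterior covariance.}
Fix an interior point $(t,r)$ at which $U$ is differentiable and $U(t,\cdot)$ is
twice differentiable. Almost every point qualifies. For a fixed value of $Q$, let
$\Gamma$ be the posterior covariance in the channel with matrix $tQ+r'$ and
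output $y$. Define, with expectations over $x$ and $z$ only,
\[
\theta(Q,r')=\sup_{\|H\|^2\le N}\Var(N^{-1}\tr H\Gamma),\qquad
w(Q,r')=N^{-1}\E\|\Gamma\|^2 .
\]
By (F1), $w=-2N^{-1}\partial_{r'}^2I(tQ+r')$, so $\int w\,dr'\le1$. For symmetric
$H$, we have $|\tr H\Gamma|\le\E[x^T|H|x\,|\,y]$, and the right side has $L^4$
norm at most $C\tr|H|$. In particular, $\theta\le C$.

By (F3), $N^{-1}I(tQ+\cdot)\to U(t,\cdot)$ locally uniformly, for $Q$ in sets
$\mathcal Q_N$ of probability $1-o(1)$. We claim that $\theta(Q_N,r_N)\to0$
whenever $Q_N\in\mathcal Q_N$ and $r_N\to r$. The part of $H$ with eigenvalues of
modulus above $T$ has trace norm at most $N/T$. By the $L^4$ bound, it therefore
suffices to prove concentration in probability for $\|H\|_\op\le T$. With
$\hat x=\E[x|y]$,
\[
\tr H\Gamma=\E[x^THx|y]-\hat x^TH\hat x .
\]
The first term has variance $O(N)$. For the second, consider the channels with
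signal $(tQ_N+r_N)^{1/2}x$, $s=1$ and $n=N$. The matrices
$(1\pm\delta)(tQ_N+r_N)$ lie between $tQ_N+r_N\pm C\delta$, and $U(t,\cdot)$ is
differentiable at $r$. By (F1), these channels are regular. By
Lemma~\ref{stable}(b), $\hat x$ is within $C\zeta\sqrt N$ of a Lipschitz map $f$
of the Gaussians that generate $(x,z)$, except with probability $\zeta$. Since
$\|\hat x\|\le2\sqrt N$ with probability $1-o(1)$, we may project $f$ onto this
ball. Then $f^THf$ has variance $O_\zeta(N)$ by (F3). Letting $N\to\infty$ and
then $\zeta\to0$ proves the claim.

Let $\delta_N\to0$ so slowly that $\Pr(Q\notin\mathcal Q_N)=o(\delta_N)$ and
$\int_r^{r+\delta_N}\E w\,dr'=O(\delta_N)$. The latter is possible because
$U(t,\cdot)$ is twice differentiable at $r$. Then
$\int_r^{r+\delta_N}\E[\theta w]\,dr'=o(\delta_N)$. Hence there are $r_N\to r$
with
\begin{equation}
\E[\theta(Q,r_N)\,w(Q,r_N)]\to0.\label{thetaw}
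\end{equation}

\emph{Step 2: the mean covariance is a resolvent.}
At $r'=r_N$, define $\Lambda(Q)=\bar\Gamma^{-1}-tQ-r_N$. Comparison with the best
linear estimator gives $\Lambda\succeq1$. Revealing the first term of
(\ref{smooth}) gives $\Lambda\preceq\bar\lambda$. By (F1),
\[
d\Lambda[H]=t\,\bar\Gamma^{-1}\mathcal V[H]\,\bar\Gamma^{-1},\qquad
\mathcal V[H]=\E[(\Gamma-\bar\Gamma)H(\Gamma-\bar\Gamma)].
\]
The coefficients of the linear map $\mathcal V$ are the entries of the covariance
matrix of $\Gamma$, rearranged. That covariance matrix has operator norm
$N\theta$ and trace at most $Nw$. Thus $\|\mathcal V\|^2\le N^2\theta w$. The
Poincar\'e inequality for the Gaussian vector that generates $Q$, together with
(\ref{thetaw}), now gives
\[
\E\|\Lambda-\E\Lambda\|^2\le C\,\frac{L^2}{N}\,N^2\,\E[\theta w]=o(N).
\]
The matrix $\E\Lambda$ commutes with all permutations, so it is a scalar
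$\lambda_N\in[1,\bar\lambda]$ on the hyperplane orthogonal to $(1,\dots,1)$.
Consequently $\E\|\bar\Gamma-(\lambda_N+r_N+tQ)^{-1}\|^2=o(N)$. By concavity,
$\nabla U_N(t,r_N)\to\nabla U(t,r)$. Using (F1), we obtain, for almost every
$(t,r)$,
\begin{equation}
\nabla U(t,r)=\nabla J_\lambda(t,r)\quad\text{for some }
\lambda=\lambda_U(t,r)\in[1,\bar\lambda].\label{HJ}
\end{equation}

\emph{Step 3: solution of (\ref{HJ}).}
Put $a_\lambda(\sigma)=(\lambda+r+t\sigma)^{-1}$ and
$v_\lambda=\int\sigma a_\lambda^2\,d\mu/\int a_\lambda^2\,d\mu\in[0,R]$. We have
\[
a_{\lambda'}-a_\lambda
=(\lambda-\lambda')a_\lambda^2+(\lambda-\lambda')^2a_\lambda^2a_{\lambda'} .
\]
Since $a_{\lambda'}$ decreases in $\sigma$, Chebyshev's correlation inequality
gives
\begin{equation}
(\partial_t-v_\lambda\partial_r)(J_{\lambda'}-J_\lambda)
=\tfrac12(\lambda-\lambda')^2\!\int(\sigma-v_\lambda)\,a_\lambda^2a_{\lambda'}\,d\mu
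\le0 .\label{cheb}
\end{equation}
Fix $\lambda\ge1$. By (\ref{HJ}) and (\ref{cheb}), the Lipschitz function
$U-J_\lambda$ is nonincreasing along almost every trajectory of the smooth flow
$dr/dt=-v_\lambda$, and hence along every trajectory. Following the flow back to
$t=0$, we get
\begin{equation}
U(1,0)\le J_\lambda(1,0)+b(\lambda),\qquad U\le J_\lambda+b_\infty(\lambda),
\label{upper}
\end{equation}
where $b_\infty\ge b$ is defined like $b$, with a supremum over all $r\ge0$.

Let $V=\min_{1\le\lambda\le\bar\lambda}\{J_\lambda+b_\infty(\lambda)\}$, so that
$V\ge U$. It remains to show that $V(1,0)=U(1,0)$. Put
$\lambda(r)=1/(2\iota'(r))-r\in[1,\bar\lambda]$. This function is nondecreasing
by (F1) and Jensen's inequality; this is the single-crossing property of
\cite{GWSV}. Therefore $r$ maximizes
$r'\mapsto\iota(r')-\frac12\ln(\lambda(r)+r')$, and $V=U$ at $t=0$.

At almost every point, $\nabla V=\nabla J_{\lambda'}$ for a minimizer $\lambda'$.
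Thus (\ref{cheb}) gives $\partial_t(V-U)\le v\,\partial_r(V-U)$, where
$v=v_{\lambda_U}$. Concavity of $U$ and (\ref{HJ}) show that $\lambda_U+r$ is
nondecreasing in $r$. Also, $v_\lambda$ is a nondecreasing function of
$\lambda+r$, because increasing $\lambda+r$ multiplies $a_\lambda^2$ by an
increasing function of $\sigma$. So $v$ is nondecreasing in $r$. Integration by
parts then yields
\[
\int_0^a\partial_t(V-U)\,dr\le R\,(V-U)(t,a).
\]
It follows that $\int_0^{1+R(1-t)}(V-U)\,dr$ is nonincreasing in $t$. This
integral is nonnegative and vanishes at $t=0$, so $V(1,0)=U(1,0)$. Together with
(\ref{upper}), this proves the lemma. \hfill$\Box$

\subsection{Proof of Theorem~\ref{main}}

Consider a regular sequence of hybrid models. The pair $(\xi,o)$ is a Lipschitz
function of the underlying Gaussians on the event $\|X\|_\op\le C\sqrt N$, which
has probability $1-o(1)$. The matrix $Q$ of Lemma~\ref{sample} is a
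$C/\sqrt N$-Lipschitz function of $\E[\xi|o]$. By Lemma~\ref{stable}(b) and
Kirszbraun's theorem, for each $\zeta>0$ there is an
$O_\zeta(N^{-1/2})$-Lipschitz matrix $\tilde Q$ with
$\E\|Q-\tilde Q\|^2\le\zeta N$.

Project $\tilde Q$ onto $\{0\preceq\tilde Q\preceq R\}$, and average it over
relabelings of the atoms to make it equivariant. Since $Q$ is equivariant, these
operations increase neither the error nor the Lipschitz constant.
Lemma~\ref{linear} applies to the result. Both $I$ and $\ln\det(\lambda+\cdot)$
are $\sqrt N$-Lipschitz, so its conclusion holds for $Q$ as well. With
Lemma~\ref{sample}, we obtain
\begin{equation}
\Big|d_*-\min_{1\le\lambda\le\lambda_0}\{d_\lambda+Nb(\lambda)\}\Big|
\le N|s-1|+o(N)\label{swap}
\end{equation}
along every regular sequence. Let $\cI_*$ and $\cI_\lambda$ denote $\cI$ at $s=1$
when all types are $*$ and all types are $\lambda$, respectively.

\emph{Upper bound on $\cI_*$.}
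Fix $\lambda$ and $\epsilon>0$. Change the columns from type $*$ to type
$\lambda$ one by one, and average over $s\in[1,1+\epsilon]$. For any choice of a
step $l=l_N$, consider the model with column $l$ deleted. Along a subsequence,
its concave functions $\cI/N^2$ converge. The sequence is regular at each $s$
where the limit is differentiable, and so at almost every $s$. By (\ref{swap})
and dominated convergence, the step lowers the average of $\cI$ by at most
$N(b(\lambda)+\epsilon+o(1))$. This is uniform in $l$, as $l_N$ was arbitrary.
Summing and letting $\epsilon\to0$ gives
\begin{equation}
\cI_*\le\cI_\lambda+NPb(\lambda)+o(N^2).\label{one}
\end{equation}

\emph{Lower bound on $\cI_*$.}
Fix a large $T$. For $0\le l\le P$, let
\[
\Phi_l=\min_{s,\lambda_1,\dots,\lambda_l}
\Big\{\cI(s;\lambda_1,\dots,\lambda_l,*,\dots,*)
+N\sum_{j\le l}b(\lambda_j)+TN^2(s-1)^2\Big\}.
\]
At a minimizer we have $|s-1|\le C/T$ and, for all small $\delta$,
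\[
2\cI(s)-\cI(s+\delta)-\cI(s-\delta)\le2T\delta^2N^2 .
\]
Deleting column $l+1$ changes the left side by $O(N)$. By (F1), the left side is
at least $\frac\delta4\{e(s-\delta/2)-e(s+\delta/2)\}$. Hence the minimizing
models, with that column deleted, form a regular sequence for any choice of
$l=l_N$. Now (\ref{swap}) gives $\Phi_{l+1}\le\Phi_l+CN/T+o(N)$, uniformly in
$l$. Summing, using $\Phi_0\le\cI_*$, and letting $T\to\infty$, we get
\begin{equation}
\cI_*\ge\min_{\lambda_1,\dots,\lambda_P}
\Big\{\cI(1;\lambda_1,\dots,\lambda_P)+N\sum_lb(\lambda_l)\Big\}-o(N^2).
\label{two}
\end{equation}

The derivative $\partial\cI/\partial\lambda_l=\frac12\mmse(x_l|o)$ is
nonincreasing in the other $\lambda_j$. The function minimized in (\ref{two}) is
thus submodular, and the coordinatewise maximum of two minimizers is again a
minimizer \cite{Topkis}. The function is also symmetric. Taking the maximum of
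all permutations of one minimizer produces a minimizer with equal coordinates.

Therefore (\ref{one}) and (\ref{two}) match. Use (\ref{ends}) and let
$\kappa\to0$. This gives $\phi_N\le\max_q(\psi_N-c_R)+o(1)$ and, since
$\lambda_0$ is arbitrary, $\phi_N\ge\psi_N(q)-c_R(q)-o(1)$ for every $q<1$.
Equicontinuity in $q$ completes the proof. \hfill$\Box$

\section{Results}

We now take $\eta=0$ and the prior (\ref{BG}). The atoms can be learned only up
to order and signs, so we measure performance by
\[
m_N=\sup_{\hat D}\ \E\max_\pi\frac1{MN}\sum_{i=1}^N
|\hat D_i(Y)\cdot D_{\pi(i)}| .
\]
Here $\pi$ runs over permutations and $\hat D$ over estimators with columns of
length $\sqrt M$. The optimal mean squared error of such estimators, up to order
and signs, is $2-2m_N+o(1)$. Along an admissible subsequence, put
\[
G_\gamma(q)=\psi(q)-\psi(0)=\lim\frac{I(\tX;Y)}{NP},\qquad
\gamma_{\rm c}=\sup\{\gamma:\ G_\gamma\le c\text{ on }[0,1]\},
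\]
where the mutual information is that of the reference model.

\begin{theorem}\label{transition}
Let $\alpha,\rho\in(0,1)$ and $\Delta>0$, and take an admissible subsequence.
Then $\gamma_{\rm c}$ lies between two positive finite constants that depend only
on $\alpha,\rho,\Delta$, and the following hold.
\begin{itemize}
\item[(i)] If $\gamma<\gamma_{\rm c}$, then $\phi=\psi(0)$ and $m_N\to0$.
\item[(ii)] If $\gamma>\gamma_{\rm c}$, then $\phi>\psi(0)$ and
$\liminf m_N\ge m_0$, where $m_0>0$ depends only on $\alpha,\rho,\Delta$.
\item[(iii)] There is an $a_\rho>0$, depending only on $\rho$, such that
$\gamma_{\rm c}\ge(a_\rho/\alpha)^3$ whenever $\alpha\le a_\rho$.
\end{itemize}
\end{theorem}

The transition is discontinuous because $m_0$ does not depend on $\gamma$. It
occurs also for $\rho>\alpha$, which is region (III) of \cite{SK}. The replica
symmetric equations \cite{SK,KKMSZ} make the failure solution unstable at
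$\gamma$ of order $1/\alpha$. For small $\alpha$, parts (i) and (iii) contradict
this at every fixed noise level, however small. The statements about $\phi$ follow
from Theorem~\ref{main} and the monotonicity of $G_\gamma$ shown below. We prove
the rest in the next three subsections.

\subsection{Location of the transition}

Let $\ell(q)=-\ln(1-q)$. The function $\nu(r)=\frac12\ln(1+r)-\iota(r)$ is
positive for $r>0$ and nondecreasing, and $\nu(r)=O(r^4)$ as $r\to0$
\cite{GWSV}. Conditioning on the support gives
$\iota(r)\ge\frac\rho2\ln(1+r/\rho)$. In (\ref{cost}), take $r$ to be a small
multiple of $q^{1/3}$ near $q=0$, and $r=1/(1-q)$ near $q=1$. Since $c$ is
nondecreasing, there is an $a_\rho\in(0,1/2]$ with
\begin{equation}
c(q)\ge\tfrac12a_\rho\{q^{4/3}+\ell(q)-q\}.\label{clow}
\end{equation}
For $q\le1/2$ we also have $c(q)\le\sup_r\{q\min(r,1)-\nu(r)\}$, so $c(q)=o(q)$.

The reference model satisfies three bounds. Let $\tX_{[p]}$ denote the first
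$p=\lfloor fN\rfloor\le P$ columns of $\tX$, where $f<1$. For $q<1$ and some
$a'=a'(\alpha,\Delta)>0$,
\begin{align}
G_\gamma(q)&\le\frac\alpha2\Big[\ell(q)-q
+\min\Big\{q,\frac{\gamma q^2}{2(1-\alpha)}\Big\}\Big],\label{G1}\\
I(\tX_{[p]};Y)&\le p^2\ell(q)/4+o(N^2),\label{G2}\\
G_\gamma(q)&\ge a'q-\frac{\alpha}{2\gamma}\ln(1+\gamma/\Delta).\label{G3}
\end{align}
For the first two, we use the usual bound on spherical caps. If a uniform unit
vector in $\mathbb R^n$ can be estimated with squared cosine tending to $a$, then
the data carry at least $n\ell(a)/2-o(n)$ nats about it.

For (\ref{G1}), let $O=(DD^T)^{-1/2}D$. It is independent of $DD^T$, and $OX$ is
independent of $O$. Hence
\[
I(\tX;Y)\le I(\tX;OX)=\tfrac12MP\,\ell(q)-I(O;\tX,OX).
\]
Given the earlier rows, a row $u^T$ of $O$ is uniform on the unit sphere of a
space of dimension $n>N-M$. The projection of $\tX X^Tu$ onto that space has
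squared cosine $qP/(qP+n)+o(1)$ with $u$. Up to $o(N)$, this row therefore
contributes at least
$\frac n2\ln(1+qP/n)\ge\frac12qP-\frac12\min\{qP,q^2P^2/(2n)\}$ to the last
mutual information. Summing over the rows gives (\ref{G1}).

For (\ref{G2}), write $X_{[p]}=OT$ by Gram--Schmidt, with $T$ triangular. By
rotational invariance, $O$ is uniform and independent of $(T,Y)$. Hence
\[
I(\tX_{[p]};Y)\le I(\tX_{[p]};T)=\tfrac12Np\,\ell(q)-I(O;\tX_{[p]}|T).
\]
Given the earlier columns of $O$, project column $l$ of $\tX$ onto their
orthogonal complement. This estimates column $l$ of $O$ in dimension $N-l+1$ with
squared cosine $q+o(1)$. Summing over $l$ gives (\ref{G2}).

Finally, $I(\tX;Y)\ge I(\tX;Y|D)-I(D;Y|X)$. Both terms on the right are Gaussian
log-determinants, and (\ref{G3}) follows.

By (\ref{G3}) and $c(q)=o(q)$, we have $\gamma_{\rm c}\le\gamma_+$ for a finite
$\gamma_+=\gamma_+(\alpha,\rho,\Delta)$. By (\ref{clow}) and (\ref{G1}), there is
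a $q_1=q_1(\alpha,\rho,\Delta)>0$ such that
\begin{equation}
G_\gamma\le c\ \text{ on }[0,q_1]\quad\text{for all }\gamma\le\gamma_++1.
\label{gap}
\end{equation}
For $\gamma<1$, (\ref{G2}) gives $G_\gamma\le\gamma\ell/4$. For small $\gamma$
this is at most $c$ on $[q_1,1]$, which bounds $\gamma_{\rm c}$ from below. Part
(iii) follows from (\ref{clow}), (\ref{G1}) and
$\min(q,\gamma q^2)\le\gamma^{1/3}q^{4/3}$.

\subsection{Failure phase}

Let $\gamma<\gamma'$ and $q<1$, and let $Y$ have $\lfloor\gamma'N\rfloor$
columns. The function $j(p)=I(\tX_{[p]};Y)$ is convex, since the columns of $\tX$
are independent and the samples are exchangeable. It also satisfies
$j(p)\ge I(\tX_{[p]};Y_{[p]})$. Thus $G_\gamma(q)\le G_{\gamma'}(q)$. By
(\ref{G2}), $j(fN)=O(f^2N^2)$ for small $f$, so the inequality is strict when
$G_{\gamma'}(q)>0$. For $\gamma<\gamma_{\rm c}$, it follows that $q=0$ is the only
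maximizer of $\psi-c$. By continuity, the maximizers $q_\eta$ at side information
$\eta$ tend to $0$ with $\eta$.

From here on, $A$ is again projected onto $\{\|A\|_\op\le K\}$. In the reference
model, the law of $A$ given $Y$ is invariant under right rotations. Concentration
on $SO(N)$ \cite{Ledoux} gives $\ln\E[e^{\tr J^TA}|Y]\le C\|J\|^2/N$ for all $J$.
Apply the Donsker--Varadhan inequality with $J=N\E[A|Y,F,\tX]/(2C)$ to obtain
\[
\E\|\E[A|Y,F,\tX]\|^2\le\frac{4C}N\,I(A;F,\tX|Y)\le C'N\{\eta+\ell(q)\}.
\]
Let $\eta\to0$ through points of differentiability. By Theorem~\ref{errors}, the
limiting error per entry of $D$ in (\ref{model}) tends to $1$.

Given an estimator $\hat D(Y)$, let $u$ be the signed permutation that best
matches it to $D$. Its entropy is $O(N\ln N)$. Inequality (\ref{hint}), with
$\xi=D$, $o=Y$ and $o^+=F$, gives $\mmse(D|Y,u)\ge\mmse(D|Y,F)-o(N^2)$ for every
$\eta>0$. Hence $\E\|\E[D|Y,u]\|^2=o(N^2)$, and $m_N\to0$. This proves (i).

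\subsection{Learning phase}

Let $\gamma>\gamma_{\rm c}$. Split $Y=(Y_1,Y_2)$ so that $Y_1$ has
$\lfloor\gamma_1N\rfloor$ columns, where
$\gamma_{\rm c}<\gamma_1<\min(\gamma,\gamma_++1)$. At $\gamma_1$ and $\eta=0$, the
maximum of $\psi-c$ exceeds $\psi(0)$. By (\ref{gap}), all maximizers exceed
$q_1$ for small $\eta$. In the reference model, $Y_1\tX^T$ has limiting squared
cosine $q\gamma_1/(q\gamma_1+1+\Delta)$ with $D$. Put $\bar A=\E[A|Y_1,F]$.
Theorem~\ref{errors} gives, for arbitrarily small $\eta>0$,
\begin{equation}
\liminf N^{-1}\E\tr\bar A^TA\ge m_1,\qquad m_1=m_1(\alpha,\rho,\Delta)>0.
\label{withhint}
\end{equation}

It remains to dispense with $F$. We do so by validating guesses on $Y_2$, with an
information bound of the kind used in \cite{XR}. For a fresh sample $y$, let
$\chi(v)=\E[\cos(v\cdot y)|A]$. For a matrix $V$ with columns $v_i$ and
$\|V\|_\op\le K$, put
\[
\cK(V)=\frac1N\sum_i\{\chi(2v_i)-\chi(v_i)^4\}.
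\]
Given the support of the coefficients, $v_i\cdot y$ is Gaussian with a bounded
variance $\sigma_i$. The $i$-th term is therefore
$\E e^{-2\sigma_i}-(\E e^{-\sigma_i/2})^4$, which is comparable to
$\Var\sigma_i=\frac{1-\rho}\rho\sum_j(v_i\cdot A_j)^4$. Thus
\begin{equation}
C^{-1}\cK(V)\le N^{-1}\sum_{i,j}(v_i\cdot A_j)^4\le C\,\cK(V).\label{kurt}
\end{equation}
By (\ref{withhint}) and Jensen's inequality, $\liminf\E\cK(\bar A)\ge m_2$ for
some $m_2=m_2(\alpha,\rho,\Delta)>0$.

Define $\hat\cK$ by replacing $\chi$ with its empirical version from $Y_2$. Then
$|\hat\cK|\le2$, and $\hat\cK(V)$ is $O(1/N)$-Lipschitz in $Y_2$. Moreover,
$\E|\hat\cK(V)-\cK(V)|\to0$ whenever $V$ is independent of $Y_2$ given $A$. Draw
$V$ from the law of $\bar A$ given $Y_1$, reweighted by
$\exp(\sqrt\eta N^2\hat\cK(V))$. This procedure uses only $Y$. Apply the Gibbs
variational principle, with the law of $\bar A$ given $Y$ as the trial
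distribution. Since $I(\bar A;Y_2|Y_1)\le I(F;D)\le\eta MN/2$, it gives
\[
\E\hat\cK(V)\ge\E\hat\cK(\bar A)-\frac{I(\bar A;Y_2|Y_1)}{\sqrt\eta N^2}
\ge m_2-\sqrt\eta-o(1).
\]

Generate the coefficients and noise of $Y_2$ from a standard Gaussian vector $g$,
using a quantile map for the coefficients. The density of the reweighting is at
most $e^{4\sqrt\eta N^2}$, so $I(V;g|A,Y_1)\le4\sqrt\eta N^2$. By (F3), $g$ can be
coupled with a standard Gaussian $g'$, independent of $(V,A,Y_1)$, so that
$\E\|g-g'\|^2\le8\sqrt\eta N^2$. Approximate the quantile map in $L^2$ by a
Lipschitz function. The samples $Y_2'$ generated by $g'$ then satisfy
$\E\|Y_2-Y_2'\|^2\le\epsilon(\eta)N^2$, with $\epsilon(\eta)\to0$ as $\eta\to0$.
It follows that $\liminf\E\cK(V)\ge m_2/2$ for a sufficiently small $\eta$.

The matrix $((v_i\cdot A_j)^2/K^4)_{i,j}$ is doubly substochastic. Birkhoff's
theorem therefore gives
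\[
\sum_{i,j}(v_i\cdot A_j)^4\le K^4\max_\pi\sum_i(v_i\cdot A_{\pi(i)})^2
\le K^6\max_\pi\sum_i|v_i\cdot A_{\pi(i)}| .
\]
Now use (\ref{kurt}), normalize the columns of $V$, which have length at most
$K$, and fix the auxiliary randomness. This proves (ii). \hfill$\Box$

\section{Summary}

For a Gaussian dictionary, positive Gaussian noise, and any centered i.i.d.\
prior of finite variance, we reduced the free entropy of DL at extensive rank to
a maximization over one scalar. Along admissible subsequences, a maximizer
identifies a Gaussian model with the same optimal errors at almost all parameter
values. For Bernoulli--Gaussian coefficients and $\alpha<1$, a jump of the
maximizer away from zero marks the sample size at which learning begins.

Three questions remain open. The first is to evaluate $\psi_N(q)$ for $0<q<1$, or
to show that it converges; convergence would remove every reference to
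subsequences. The second is to treat $\Delta=0$ directly. The third is whether an
efficient algorithm can approach the performance found here.

\end{document}
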